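\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\DY}{\mathcal{D}_Y}
\newcommand{\DN}{\mathcal{D}_N}

\title{A Short Proof of Quantum Advantage in Tolerant Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tal and Yuan (CCC 2026) proved that for every gap $\eps>2^{-k^{.99}}$ there are distance parameters $\eps_1$ and $\eps_2=\eps_1+\eps$ at which tolerant $k$-junta testing takes $\poly(k,1/\eps)$ non-adaptive quantum queries, but $k^{\Omega(\log(1/\eps))}$ adaptive classical queries. We give a short, self-contained proof of this theorem in its full range of parameters.

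Our quantum tester draws Fourier samples and accepts if many of them fit inside one set of $k$ coordinates. A sample compression argument shows that it needs no preliminary search for influential coordinates, which also saves a factor of $\log k$ in queries. For the lower bound, we recast the code-based construction of Tal and Yuan as a hashing statement: on one fixed, dense subset of the hypercube, projecting to a random set of $k$ coordinates almost never identifies two given points. A random junta therefore looks like a random function on that subset. Beyond Fourier sampling, the two arguments use only Parseval's identity, Hoeffding's inequality, and the standard bound on a sum of binomial coefficients.
\end{abstract}

\section{Introduction}

A \emph{$k$-junta} is a function $f:\{0,1\}^n\to\{\pm1\}$ whose value is determined by some $k$ of its input bits. Fischer, Kindler, Ron, Safra, and Samorodnitsky~\cite{FKRSS04} showed that $k$-juntas can be told apart from functions far from all $k$-juntas with a number of queries that does not grow with $n$. At constant distance, the query complexity of this task is now known to be $\Theta(k\log k)$ classically~\cite{Bla09,Sag18} and $\Theta(\sqrt k)$ quantumly~\cite{ABRW16,BGY26}.

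\paragraph{Tolerant Testing.}
Quantum queries help much more in the tolerant model of Parnas, Ron, and Rubinfeld~\cite{PRR06}. A \emph{$(k,\eps_1,\eps_2)$-tolerant junta tester} has to accept $f$ if some $k$-junta disagrees with it on at most an $\eps_1$ fraction of inputs, and reject $f$ if every $k$-junta disagrees with it on at least an $\eps_2$ fraction. In both cases it may err with probability $1/3$.

Bao, Liu, Yao, Ye, and Zhang~\cite{BLYYZ26} designed a quantum tester with $O(k\log k)$ queries for constants $\eps_2>4\eps_1$, which beats every non-adaptive classical tester by a super-polynomial factor for suitable constants. Against adaptive classical testers, Chen and Patel~\cite{CP23} had proved a lower bound of $k^{\Omega(\log(1/(\eps_2-\eps_1)))}$, but it is super-polynomial only at parameters that this quantum tester cannot handle. Tal and Yuan~\cite{TY26} brought the two bounds together by moving $\eps_1$ and $\eps_2$ close to $1/2$. Theirs is the only proof of the resulting separation that we know of, and this paper addresses the following question:
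\begin{quote}
\emph{How little machinery does the separation need?}
\end{quote}

\subsection{Main Result}

We reprove the main theorem of~\cite{TY26}, with a quantum bound that is linear in $k$.

\begin{theorem}[Main Result]\label{thm:main}
Let $k\in\mathbb N$ and $2^{-k^{.99}}<\eps<1/2$. Some pair $0<\eps_1<\eps_2<1/2$ with $\eps_2-\eps_1=\eps$ has both of the following properties.
\begin{itemize}[noitemsep]
\item $(k,\eps_1,\eps_2)$-tolerant junta testing can be done with $O(k\eps^{-4}\log(1/\eps))$ {\sf non-adaptive quantum} queries.
\item $(k,\eps_1,\eps_2)$-tolerant junta testing requires $k^{\Omega(\log(1/\eps))}$ {\sf adaptive classical} queries.
\end{itemize}
\end{theorem}

All implied constants are absolute. The upper bound holds for every $n$, and the lower bound for every $n\ge 2k+1$.

As in~\cite{TY26}, we work with the correlations $\tau_i=1-2\eps_i$ in place of the distances. Our choice is
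\begin{equation}\label{eq:params}
\tau_2\coloneqq\eps^2(1-2\eps),\qquad \tau_1\coloneqq\tau_2+2\eps .
\end{equation}
Then $0<\tau_2<\tau_1<1$, so $0<\eps_1<\eps_2<1/2$ and $\eps_2-\eps_1=\eps$. Theorem~\ref{thm:main} comes from substituting~\eqref{eq:params} into two general bounds.
\begin{description}
\item[Quantum Tester (Theorem~\ref{thm:quantum})] If $\gamma=\tau_1^2-\tau_2$ is positive, then $O(k\gamma^{-2}\log(2/\gamma))$ non-adaptive quantum queries suffice.
\item[Classical Lower Bound (Theorem~\ref{thm:classical})] If $\tau_2\ge4\cdot2^{-\ell/2}$ and $\tau_1+\tau_2\le(e\ell/d)^{-d}$ for some integers $1\le d\le\ell\le k$, then $\frac12(k/\ell)^{d/2}$ classical queries are necessary.
\end{description}
These also imply the general upper and lower bounds of~\cite{TY26}; for the latter, see Remark~\ref{rem:general}.

\subsection{Proof Overview}

\subsubsection{Quantum Tester}

The probability that a Fourier sample of $f$ lies inside a set $T$ determines the correlation of $f$ with juntas on $T$, up to squaring. One would like to estimate this probability for all $T$ of size $k$ at once, but a union bound over $\binom nk$ sets costs a factor of $\log n$. The testers of~\cite{BLYYZ26,TY26} therefore begin by estimating the low-degree influence of each coordinate and discarding coordinates where it is small. A structural lemma of Iyer, Tal, and Whitmeyer~\cite{ITW21} shows that little correlation is lost in this way.

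We omit that stage entirely. If a family of samples has a union of size at most $k$, then at most $k$ of those samples already have the same union. With $M$ samples, the union bound thus needs to range only over subsets of $[M]$ of size at most $k$, and $n$ never enters.

This is an instance of the sample compression argument of Littlestone and Warmuth~\cite{LW86}. A tester of the same shape, with $k$-dimensional subspaces in place of sets of $k$ coordinates, was recently used by K.~Chen~\cite{Che26} for tolerant testing of Fourier dimension.

\subsubsection{Classical Lower Bound}

\paragraph{Tal--Yuan's Proof.}
Chen and Patel~\cite{CP23} introduced the framework: take $n=k+\ell$, hide a set $S$ of $k$ coordinates, and arrange that an algorithm sees only random bits unless two distant queries agree on $S$. Tal and Yuan~\cite{TY26} had the idea of using an error-correcting code within it. In each subcube obtained by fixing $x_S$, their ``yes'' function is constant on a code and random elsewhere. They bound the correlations of ``yes'' and ``no'' functions separately, each time applying a sharp Khintchine-type estimate inside a subcube and then concentration across subcubes. The parameters are set through the Gilbert--Varshamov bound and an estimate for the inverse entropy function.

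\paragraph{Our Strategy.}
We keep the framework and the idea of a code, but we plant on a set $P$ that \emph{does not depend on $S$}. Split the coordinates into $\ell$ blocks, and let $P$ consist of the inputs whose $\ell$ block parities form a word of a greedily chosen code. Obtain $S$ by deleting one random coordinate from each block. A ``yes'' function equals a random $S$-junta on $P$ and is random elsewhere, and a ``no'' function is random everywhere.

No analysis of subcubes is needed. There are so few $k$-juntas that random signs on a fixed set correlate with none of them. Applied to the whole cube, this handles the ``no'' case. Applied to the complement of $P$, it handles the ``yes'' case.

\paragraph{Indistinguishability.}
For two points of $P$ to agree on $S$, their difference must point to the deleted coordinate in each of more than $d$ blocks. These are independent events of probability at most $\ell/k$ each. So $x\mapsto x_S$ is an almost universal hash function on $P$. What remains is the familiar fact, in the tradition of Wegman and Carter~\cite{WC81}, that such a hash followed by a random function looks like a random function.

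\subsection{Future Directions}

Our proof does not enlarge the separation beyond quasi-polynomial. In particular, it leaves the following problems untouched.

\begin{question}[\cite{TY26}]
Is there an exponential quantum advantage over adaptive classical tolerant junta testers? Is there a super-polynomial one when $\eps_1$ and $\eps_2$ are constants?
\end{question}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and lists the standard facts we use. Section~\ref{sec:classical} proves the classical half of Theorem~\ref{thm:main}, and Section~\ref{sec:quantum} proves the quantum half.

\section{Preliminaries}\label{sec:prelim}

Logarithms written $\log$ are in base $2$, and random variables are set in boldface. For $x\in\{0,1\}^n$ and $S\subseteq[n]$, the string $x_S$ lists the bits of $x$ indexed by $S$, in increasing order of index. The \emph{density} of $A\subseteq\{0,1\}^n$ is $|A|/2^n$.

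\paragraph{Boolean Functions.}
We write the Fourier expansion of $f:\{0,1\}^n\to\mathbb R$ as $f=\sum_{R\subseteq[n]}\widehat f_R\chi_R$, with $\chi_R(x)=(-1)^{\sum_{i\in R}x_i}$. Parseval's identity reads $\E[f^2]=\sum_R\widehat f_R^{\,2}$, where the expectation is over a uniform input.

\paragraph{Juntas.}
Let $\J_T$ be the class of $\pm1$-valued functions of $x_T$, and let $\J_k=\bigcup_{|T|\le k}\J_T$. For a class $\mathcal F$, put $\corr(f,\mathcal F)=\max_{g\in\mathcal F}\E[fg]$. A \emph{$(k,\tau_1,\tau_2)$-correlation tester} accepts $f:\{0,1\}^n\to\{\pm1\}$ when $\corr(f,\J_k)\ge\tau_1$ and rejects it when $\corr(f,\J_k)\le\tau_2$, in each case with probability at least $2/3$. This is the same as a $(k,\eps_1,\eps_2)$-tolerant junta tester with $\tau_i=1-2\eps_i$.

Adding dummy variables to $f$ does not change $\corr(f,\J_k)$, since any dummy variables read by a junta can be fixed to their best values. Hence a lower bound for one value of $n$ holds for all larger values.

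\paragraph{Quantum Query Algorithms.}
One quantum query to a $\pm1$-valued $f$ prepares the state $2^{-n/2}\sum_xf(x)|x\rangle$. Measuring it in the Hadamard basis yields each set $R\subseteq[n]$ with probability $\widehat f_R^{\,2}$~\cite{BV97}. We call the outcome a \emph{Fourier sample}.

\paragraph{Concentration Bounds.}
Let $\bm Z$ be a sum of at most $N$ independent random variables, each confined to an interval of length $b$. Hoeffding's inequality~\cite{Hoe63} says that for $t>0$, each of the events $\bm Z\ge\E\bm Z+t$ and $\bm Z\le\E\bm Z-t$ has probability at most $\exp(-2t^2/(Nb^2))$. We also use the estimate
\begin{equation}\label{eq:binom}
\sum_{i=0}^d\binom Ni\le\Big(\frac Nd\Big)^d\Big(1+\frac dN\Big)^N\le\Big(\frac{eN}d\Big)^d\qquad(1\le d\le N).
\end{equation}

\section{Classical Lower Bound}\label{sec:classical}

\begin{theorem}\label{thm:classical}
Let $1\le d\le\ell\le k$ be integers, and let $0<\tau_2<\tau_1$ satisfy
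\[
\tau_2\ge4\cdot2^{-\ell/2}\qquad\text{and}\qquad\tau_1+\tau_2\le(e\ell/d)^{-d}.
\]
Every adaptive classical $(k,\tau_1,\tau_2)$-correlation tester for functions of $n=k+\ell$ variables makes at least $\frac12(k/\ell)^{d/2}$ queries.
\end{theorem}

We define two distributions over functions in Section~\ref{sec:hard} and show that they look alike in Section~\ref{sec:indist}. Section~\ref{sec:together} deduces Theorem~\ref{thm:classical} and the lower bound in Theorem~\ref{thm:main}. Until then, all parameters are as in Theorem~\ref{thm:classical}.

\subsection{Hard Distributions}\label{sec:hard}

The construction rests on the following hashing lemma.

\begin{lemma}\label{lem:hash}
There are a fixed set $P\subseteq\{0,1\}^n$ of density at least $(e\ell/d)^{-d}$ and a random set $\bm S\subseteq[n]$ of size $k$ such that
\[
\Pr[x_{\bm S}=y_{\bm S}]\le(\ell/k)^d\qquad\text{for all distinct }x,y\in P.
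\]
\end{lemma}

\begin{proof}
Partition $[n]$ into $\ell$ blocks, each of size at least $\lfloor n/\ell\rfloor\ge k/\ell$. Form $\bm S$ by deleting a uniformly random coordinate from each block, independently.

Following Gilbert~\cite{Gil52}, take a maximal set $C\subseteq\{0,1\}^\ell$ whose pairwise Hamming distances exceed $d$. By maximality, the balls of radius $d$ around its points cover $\{0,1\}^\ell$. So $C$ has density at least $(e\ell/d)^{-d}$ by~\eqref{eq:binom}. Let $\pi(x)\in\{0,1\}^\ell$ list the parities of $x$ on the blocks, and set $P\coloneqq\pi^{-1}(C)$. Since $\pi$ maps a uniform input to a uniform output, $P$ has the same density as $C$.

Suppose distinct $x,y\in P$ differ exactly on the set $D$. Then $x_{\bm S}=y_{\bm S}$ if and only if all of $D$ is deleted. This is impossible if $D$ has two coordinates in one block. Otherwise $\pi(x),\pi(y)\in C$ differ in exactly $|D|\ge1$ positions, so $|D|>d$. The coordinates of $D$ are then deleted independently, each with probability at most $\ell/k\le1$.
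\end{proof}

\begin{definition}\label{def:hard}
Take $P$ and $\bm S$ from Lemma~\ref{lem:hash}. Let $\bm g:\{0,1\}^k\to\{\pm1\}$ and $\bm h:\{0,1\}^n\to\{\pm1\}$ be uniformly random functions, with $\bm S,\bm g,\bm h$ independent.
\begin{itemize}
\item $\DN$ is the distribution of $\bm h$.
\item $\DY$ is the distribution of the function
$\displaystyle
\bm f(x)\coloneqq\begin{cases}\bm g(x_{\bm S})&x\in P,\\ \bm h(x)&x\notin P.\end{cases}$
\end{itemize}
\end{definition}

One count controls the correlation under both distributions.

\begin{claim}\label{clm:corr}
Each of the events $\corr(\bm h,\J_k)\le\tau_2$ and $\corr(\bm f,\J_k)\ge\tau_1$ has probability at least $0.99$.
\end{claim}

\begin{proof}
Fix $A\subseteq\{0,1\}^n$. We show that, with probability at least $0.99$,
\begin{equation}\label{eq:noise}
2^{-n}\Big|\sum_{x\in A}\bm h(x)\varphi(x)\Big|\le\tau_2\qquad\text{for all }\varphi\in\J_k.
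\end{equation}
By Hoeffding's inequality, a given $\varphi$ violates this with probability at most $2\exp(-\tau_2^22^n/2)\le2\exp(-8\cdot2^k)$. Since $n\le2k\le2^k$, we have $|\J_k|\le2^n2^{2^k}\le4^{2^k}$. The total failure probability is at most $2(4e^{-8})^{2^k}<0.01$.

With $A=\{0,1\}^n$, inequality~\eqref{eq:noise} gives the first event. With $A=\{0,1\}^n\setminus P$, it shows that the correlation of $\bm f$ with the junta $x\mapsto\bm g(x_{\bm S})$ is at least $|P|/2^n-\tau_2\ge\tau_1$, which gives the second.
\end{proof}

\subsection{Indistinguishability}\label{sec:indist}

\begin{lemma}\label{lem:indist}
Every classical algorithm $\mathcal A$ that makes at most $m$ queries satisfies
\[
\Pr_{\bm f\sim\DY}[\mathcal A\text{ rejects }\bm f]\ \ge\ \Pr_{\bm h\sim\DN}[\mathcal A\text{ rejects }\bm h]-m^2(\ell/k)^d.
\]
\end{lemma}

\begin{proof}
By averaging over its coins, we may take $\mathcal A$ to be a decision tree that never repeats a query. Fix a root-to-leaf path. It specifies $t\le m$ distinct points and an answer for each, so $\bm h$ follows it with probability $2^{-t}$.

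Put $\delta=m^2(\ell/k)^d$. By Lemma~\ref{lem:hash} and a union bound, with probability at least $1-\delta$ those of the $t$ points that lie in $P$ have pairwise distinct projections to $\bm S$. Given any such value of $\bm S$, the values of $\bm f$ at the $t$ points are $t$ different entries of the tables $\bm g$ and $\bm h$, so they are independent and uniform. Hence $\bm f$ follows the path with probability at least $(1-\delta)2^{-t}$. Summing over the rejecting paths proves the lemma.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
By Claim~\ref{clm:corr}, a tester rejects $\bm h$ with probability at least $0.99\cdot\frac23=0.66$, and rejects $\bm f$ with probability at most $\frac13+0.01<0.35$. If it makes at most $m$ queries, Lemma~\ref{lem:indist} forces $m^2(\ell/k)^d\ge1/4$.
\end{proof}

Theorem~\ref{thm:classical} will handle every gap $\eps\le2^{-10}$, and with it the whole super-polynomial range. For larger gaps, Theorem~\ref{thm:main} asks only for $k^{\Omega(1)}$ queries, and parity functions provide this. They are known to give $\Omega(k)$~\cite{BBM12}. To stay self-contained we prove a weaker bound, by a crude form of the level-one argument for parity decision trees~\cite{BTW15}.

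\begin{claim}\label{clm:parity}
For any $0\le\tau_2<\tau_1\le1$, a classical $(k,\tau_1,\tau_2)$-correlation tester for functions of $n=2k+1$ variables makes $m\ge\sqrt k/4$ queries.
\end{claim}

\begin{proof}
Run the tester on $x\mapsto(-1)^{\bm a\cdot x}$ for a uniform $\bm a\in\mathbb F_2^n$. Let $\bm Y=1$ if it accepts and $\bm Y=-1$ otherwise, and let $\bm X=\sum_i(-1)^{\bm a_i}$. The input is a $k$-junta if $\bm X>0$, and is orthogonal to every $k$-junta if $\bm X<0$. Thus $\E[\bm X\bm Y]\ge\frac13\E|\bm X|\ge\frac13\sqrt{n/3}\ge\sqrt k/4$, where the middle step is H\"older's inequality with $\E\bm X^2=n$ and $\E\bm X^4\le3n^2$.

Conditioned on the tester's coins and the answers it receives, $\bm a$ is uniform on an affine subspace of codimension at most $m$. On such a subspace at most $m$ coordinates are constant, and the others are unbiased. Hence $\E[\bm X\bm Y]\le m$.
\end{proof}

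\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $\tau_1,\tau_2$ from~\eqref{eq:params} and let $L=\log(1/\eps)<k^{.99}$. We may assume that $k$ exceeds a large absolute constant.\footnote{For bounded $k$, the quantity $k^L$ is bounded too, so it is enough that two queries are needed. Indeed, one query cannot distinguish a random constant function from a randomly signed parity of $k+1$ variables.} If $L<10$, apply Claim~\ref{clm:parity}. Otherwise set $d=\lfloor L/10\rfloor\ge1$ and $\ell=90d\le9k^{.99}\le k$. Then
\[
\tau_2\ge\eps^2/2\ge2^{-20d-21}\ge4\cdot2^{-45d}
\qquad\text{and}\qquad
\tau_1+\tau_2\le4\eps\le256^{-d}\le(90e)^{-d}.
\]
So Theorem~\ref{thm:classical} applies. As $d\ge L/20$, it gives a lower bound of $\frac12(k^{.01}/9)^{d/2}=k^{\Omega(L)}$.
\end{proof}

\begin{remark}\label{rem:general}
Theorem~\ref{thm:classical} also yields the general lower bound of~\cite{TY26}. Suppose $2^{-k^{.99}}<\tau_2<1/2$ and $\tau_1=\tau_2^c$ with $0<c<1$. Writing $L=\log(1/\tau_1)$ and $u=1+\log(1/c)$, that bound is $k^{\Omega(L/u)}$. Assume again that $k$ is large. If $L<32u$, use Claim~\ref{clm:parity}. Otherwise take $d=\lfloor L/(32u)\rfloor\ge L/(64u)$ and $\ell=\lceil2L/c\rceil+4\le3L/c\le3k^{.99}$. Then $\tau_2\ge4\cdot2^{-\ell/2}$. Moreover $\log(e\ell/d)\le\log(192eu/c)\le12u$, so $(e\ell/d)^{-d}\ge2^{-3L/8}\ge2\tau_1$. Theorem~\ref{thm:classical} now gives $k^{\Omega(d)}=k^{\Omega(L/u)}$.
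\end{remark}

\section{Quantum Tolerant Junta Tester}\label{sec:quantum}

\begin{theorem}\label{thm:quantum}
Let $k\in\mathbb N$, and let $\tau_1,\tau_2\in[0,1]$ satisfy $\gamma\coloneqq\tau_1^2-\tau_2>0$. Algorithm~\ref{alg:tester} is a non-adaptive quantum $(k,\tau_1,\tau_2)$-correlation tester with $O(k\gamma^{-2}\log(2/\gamma))$ queries.
\end{theorem}

\begin{algorithm}[ht]
\caption{Testing by counting Fourier samples}\label{alg:tester}
\begin{algorithmic}[1]
\State Set $\lambda\gets\lceil100\gamma^{-2}\ln(2/\gamma)\rceil$ and $M\gets\lambda k$.
\State Draw independent Fourier samples $\bm R_1,\dots,\bm R_M$ of $f$.
\State Accept if and only if there is a \emph{witness}: a set $T\subseteq[n]$ with $|T|\le k$ such that $\bm R_i\subseteq T$ for at least $(\tau_2+\gamma/2)M$ indices $i$.
\end{algorithmic}
\end{algorithm}

A Fourier sample lies inside $T$ with probability $W(T)\coloneqq\sum_{R\subseteq T}\widehat f_R^{\,2}$. The next lemma relates this probability to correlation. It is known~\cite{FKRSS04,BLYYZ26} and plays the same role in~\cite{TY26}.

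\begin{lemma}\label{lem:weight}
For all $f:\{0,1\}^n\to\{\pm1\}$ and $T\subseteq[n]$, we have $\corr(f,\J_T)^2\le W(T)\le\corr(f,\J_T)$.
\end{lemma}

\begin{proof}
Averaging $f$ over the coordinates outside $T$ gives the function $f_T=\sum_{R\subseteq T}\widehat f_R\chi_R$, with values in $[-1,1]$. By Parseval's identity, $W(T)=\E[f_T^2]$. For $g\in\J_T$ we have $\E[fg]=\E[f_Tg]$, which is largest when $g$ is the sign of $f_T$. Thus $\corr(f,\J_T)=\E|f_T|$. Finally, $(\E|f_T|)^2\le\E[f_T^2]\le\E|f_T|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
The algorithm makes $M$ queries, all in parallel. Note that $4/\gamma\le\lambda\le100\gamma^{-3}$ and $e^{-\gamma^2\lambda/8}\le(\gamma/2)^{12}$, so
\begin{equation}\label{eq:lambda}
k\le\gamma M/4\qquad\text{and}\qquad e\lambda\cdot e^{-\gamma^2\lambda/8}\le1/3.
\end{equation}

Suppose first that $\corr(f,\J_k)\ge\tau_1$. By Lemma~\ref{lem:weight}, some $T$ with $|T|\le k$ has $W(T)\ge\tau_1^2=\tau_2+\gamma$. By Hoeffding's inequality, this $T$ fails to be a witness with probability at most $e^{-\gamma^2M/2}\le1/3$.

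Now suppose that $\corr(f,\J_k)\le\tau_2$. By Lemma~\ref{lem:weight}, $W(T)\le\tau_2$ whenever $|T|\le k$. For $I\subseteq[M]$, write $\bm T_I=\bigcup_{i\in I}\bm R_i$. We claim that \emph{if there is a witness, then $\bm T_I$ is a witness for some $I$ with $|I|\le k$}. Indeed, given a witness $T$, let $U\subseteq T$ be the union of the samples contained in $T$. Then $U$ is also a witness. For each of the at most $k$ elements of $U$, choose one of those samples that contains it. The set $I$ of chosen indices satisfies $\bm T_I=U$.

Fix $I\subseteq[M]$ with $|I|\le k$, and condition on the samples indexed by $I$, which determine $\bm T_I$. If $|\bm T_I|>k$, then $\bm T_I$ is not a witness. Otherwise, each remaining sample lies inside $\bm T_I$ independently with probability at most $\tau_2$. For $\bm T_I$ to be a witness, at least $(\tau_2+\gamma/2)M-k\ge\tau_2M+\gamma M/4$ of them must do so. By Hoeffding's inequality, this has probability at most $e^{-\gamma^2M/8}$.

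By~\eqref{eq:binom}, there are at most $(e\lambda)^k$ choices of $I$. By~\eqref{eq:lambda}, the algorithm therefore accepts with probability at most $(e\lambda\cdot e^{-\gamma^2\lambda/8})^k\le1/3$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The parameters~\eqref{eq:params} have $\gamma=\tau_1^2-\tau_2\ge4\eps^2-\eps^2=3\eps^2$. Theorem~\ref{thm:quantum} then gives a tester with $O(k\eps^{-4}\log(1/\eps))$ queries.
\end{proof}

\end{document}
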